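# On Predictors That Are Optimal for Many Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional expectation is the optimal predictor for every Bregman loss function [4]. We ask which other predictors are optimal for many losses at once. We first show that *semidefinite regressions* over the reals, complex numbers or quaternions are optimal for a whole matrix cone of losses. This class contains linear regression and exactly identified factor analysis.

We then prove a local converse for smooth losses with a common regular predictor. The relative Hessians of the losses generate a matrix algebra, which is simple unless the parameters split into orthogonal groups. Suppose that this algebra is simple, of constant type and of rank at least three, and that the Hessians are in general position. In the real case, six generic ones suffice in any dimension. Then the predictor is a weighted conditional expectation or a semidefinite regression, and the losses have an explicit form. Neither the rank condition nor general position can be omitted: we construct exceptional predictors from the Lie algebras $\mathfrak{so}(2,k)$, $\mathfrak e_6$ and $\mathfrak e_7$.

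# 1 Introduction

Suppose that a random outcome $X$ is to be predicted from the information in a $\sigma$-algebra $\mathcal G$. Given a loss function $F$, one minimizes $E[F(X,Y)]$ over $\mathcal G$-measurable $Y$. The answer usually changes with $F$, and the right loss is seldom known exactly. Predictors that stay optimal when the loss changes are therefore of special value.

Two examples are classical. Banerjee, Guo and Wang [4] showed that $E[X|\mathcal G]$ is optimal for all Bregman losses and, under regularity conditions, for no others; see also [14, 1]. Multivariate linear regression is optimal for every positive definite weighting of the residuals [17].

This suggests reversing the question of [4]: *Which predictors can be optimal for many losses?* Work on consistent scoring functions mostly starts from a given predictor and finds its losses. This has been done for quantiles and expectiles [8], ratios of expectations [7], and vectors of quantiles and risk measures [6]. The reverse question requires solving the integrability conditions of Osband [13] with the predictor itself unknown.

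The closest results that we know belong to projective geometry, where the same equations describe varieties with degenerate Gauss maps. Akivis and Goldberg [2] classify these when certain determinants have no repeated factors. In the case of main interest here, those determinants are proper powers. Mezzetti and Tommasi [12] study repeated factors and give determinantal examples.

We first introduce semidefinite regressions and prove their optimality (Theorem 1). Our main result is that, together with weighted conditional expectations, they are locally exhaustive under the conditions stated in the abstract (Theorems 2 and 3). No linearity or equivariance is assumed. The quadratic structure, and the full matrix cone of losses, are conclusions. We deduce a sharp bound on the number of losses, and a global characterization of linear regression by optimality in the Loewner order. Finally, we construct predictors that escape the classification when its algebraic hypotheses fail (Theorem 4).

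# 2 Semidefinite Loss Functions

Let $\mathbb K$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, with scalars acting on column vectors from the right. Write $\mathcal H_k$ for the Hermitian $k\times k$ matrices over $\mathbb K$, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(AB^*)$. For a subspace $L\subset\mathbb K^{m+n}$, let $\mathcal H(L)$ consist of the Hermitian matrices with range in $L$.

**Definition 1 (Semidefinite Loss Functions)** *Let $\mathcal X$ be a set of outcomes, $N:\mathcal X\to\mathcal H_{m+n}$ a function, and $\pi:\mathcal H_{m+n}\to\mathcal H_m$ a real-linear map. An $m$-dimensional subspace $L$ is admissible if $\pi:\mathcal H(L)\to\mathcal H_m$ is bijective. For $a\in\mathcal H_m$, let $Z_a(L)$ be the preimage of $a$ in $\mathcal H(L)$, and set*
$$F_a(x,L)=\langle N(x),Z_a(L)\rangle .$$
*An admissible $L$ is a semidefinite regression of $X$ if, for some $Q\in(\ker\pi)^\perp$, the matrix $E[N(X)]-Q$ is positive semidefinite with kernel $L$.*

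When $N(x)=xx^*$, one subtracts a noise matrix of prescribed shape from the second moments and reports the $m$ exact linear relations that remain.

Table 1: Examples with $\mathbb K=\mathbb R$ and $N(x)=xx^T$.

| $\pi(Z)$ | Restriction | Predictor |
|---|---|---|
| upper left $m\times m$ block | $n=1$, last entry of $x$ equal to 1 | expectation |
| upper left $m\times m$ block | none | linear regression |
| trace | $m=1$ | total least squares |
| diagonal | $m+n=m(m+1)/2$ | factor analysis |

**Example 1:** Let $\pi$ select the upper left block, and write $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^n$. The admissible subspaces are the ranges of the matrices $[I,-\beta]^T$, and
$$F_a=(x_1-\beta x_2)^Ta\,(x_1-\beta x_2).$$
The semidefinite regression is $\beta=E[X_1X_2^T]\,E[X_2X_2^T]^{-1}$.

**Example 2:** Let $m=n=3$, and let $\pi$ record the six diagonal entries, with $\mathcal H_3$ identified with $\mathbb R^6$. Then $Q$ is diagonal, and $L^\perp$ is the loading space of a three-factor model for six variables. No sign condition is imposed on $Q$. Compare [15].

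# 3 The optimal semidefinite predictor

The optimality of semidefinite regression is an instance of complementary slackness in semidefinite programming [3]. The dimensions in Definition 1 are chosen so that one dual solution $Q$ serves every $a$.

**Theorem 1 (Optimality Property)** *Let $N(X)$ be integrable. Suppose that $E[N(X)|\mathcal G]-Q$ is positive semidefinite with admissible kernel $Y^*$, for some $\mathcal G$-measurable $Q\in(\ker\pi)^\perp$. Let $a\in\mathcal H_m$, and let $Y$ be a $\mathcal G$-measurable admissible subspace with $Z_a(Y)\succeq0$. If $Z_a(Y)$ and $Z_a(Y^*)$ are bounded, then*
$$E[F_a(X,Y)]\ge E[F_a(X,Y^*)].$$
*If $Z_a(Y)$ has rank $m$, equality forces $Y=Y^*$ almost surely.*

*Proof:* The difference $Z_a(Y)-Z_a(Y^*)$ lies in $\ker\pi$, so it is orthogonal to $Q$. Also, $E[N(X)|\mathcal G]-Q$ annihilates $Z_a(Y^*)$. Hence
$$E[F_a(X,Y)]-E[F_a(X,Y^*)]=E\big\langle E[N(X)|\mathcal G]-Q,\;Z_a(Y)\big\rangle .$$
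The inner product of two positive semidefinite matrices is nonnegative. It vanishes only if the range of one lies in the kernel of the other. ■

**Remark 1** Fix an admissible $L$ at which $Z_a(L)\succeq0$ has rank $m$. Choose a basis so that nearby subspaces are the ranges of $[I,\beta]^*$, with $L$ at $\beta=0$. Then $Z_a=[I,\beta]^*A_a(\beta)[I,\beta]$ with $A_a(0)\succ0$. By admissibility there is a $Q\in(\ker\pi)^\perp$ with $E[N(X)]-Q$ orthogonal to $\mathcal H(L)$. Up to a constant, the expected loss is
$$\langle A_a(\beta),\ \beta R^*+R\beta^*+\beta S\beta^*\rangle,\qquad E[N(X)]-Q=\begin{pmatrix}0&R\\R^*&S\end{pmatrix}.$$
If $L$ is a critical point with positive definite Hessian, then $R=0$ and $S\succ0$. So $L$ is a semidefinite regression of $X$.

Moreover, $dZ_a$ takes values in $\ker\pi$, and is therefore determined by $A_a\,d\beta$. For every $b$ and every direction $s\in\mathbb K^{m\times n}$, this gives
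$$dF_b(s)=dF_a(A_a^{-1}A_bs).\tag{1}$$

# 4 Exhaustiveness property of semidefinite regression

For the converse it is enough to use the trivial $\sigma$-algebra and finitely supported laws $P$ on $\mathcal X$. A *loss* is a function $F:\mathcal X\times\mathcal Y\to\mathbb R$ that is $C^\infty$ in $y$, where $\mathcal Y\subset\mathbb R^d$ is open and connected. Write $F_P(y)=E_P[F(X,y)]$. All derivatives are taken in $y$. The elements of $\mathcal X$ may themselves be distributions, so convex classes of laws with smooth expected losses are included.

**Definition 2** *A loss $F$ is regular, with predictor $T$, if:*

1. *each $F_P$ has exactly one critical point $T(P)$, which minimizes it and has a positive definite Hessian;*
2. *for each $y$, the origin is interior to the convex hull of $\{\nabla F(x,y):x\in\mathcal X\}$.*

*A loss $G$ on a connected open set $O\subset\mathcal Y$ is compatible if $T(P)$ is a critical point of $G_P$ whenever $T(P)\in O$. A family is a linear space of compatible losses on $O$ that contains $F$.*

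Every loss for which $T$ is optimal is compatible. Condition 2 is the richness assumption of [6].

Fix a regular $F$ and a point $o\in O$. Choose outcomes $x_1,\dots,x_d$ such that the functions $z_i=F(x_i,\cdot)$ are coordinates near $o$. Hessians will be computed in these coordinates. Choose $P_0$ with $T(P_0)=o$, and put $g=\nabla^2F_{P_0}$, which is positive definite near $o$. The next lemma is a form of Osband's principle [13, 6].

**Lemma 1** *Every compatible $G$ has a unique smooth matrix field $h$, its multiplier, such that $dG(x,\cdot)=dF(x,\cdot)\circ h$ for all $x$. Near $o$, a smooth field $h$ is a multiplier if and only if the vector-valued form $h\,dz$ is closed and $h$ is self-adjoint for every form $\nabla^2F(x,\cdot)$.*

*Proof:* If $\nabla F_P(y)=0$, then $y=T(P)$, and so $\nabla G_P(y)=0$. Split any linear relation among the vectors $\nabla F(x,y)$ into its positive and negative parts. By condition 2, one positive combination can be added to both parts so that each vanishes. The relation therefore passes to the vectors $\nabla G(x,y)$, and $h$ exists. It is the Jacobian of $(G(x_i,\cdot))_i$ in the coordinates $z$.

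Locally, $h$ is a multiplier exactly when each form $dF(x,\cdot)\circ h$ is closed, that is, when
$$\nabla^2F(v,hw)-\nabla^2F(w,hv)+dF\big((\partial_vh)w-(\partial_wh)v\big)=0 .$$
Taking $x=x_1,\dots,x_d$ gives the first condition. The remaining terms give the second. ■

At $T(P)$ we have $\nabla^2G_P(v,w)=\nabla^2F_P(v,hw)$, so $h$ is the Hessian of $G$ relative to that of $F$.

Given a family, let $H(y)$ be its space of multipliers at $y$, and let $\mathcal A(y)$ be the algebra that they generate. By Lemma 1, this algebra is closed under $g$-adjoints and commutes with every $g^{-1}\nabla^2F(x,\cdot)$. In particular it is semisimple.

If $\mathcal A(y)$ is not simple, its central projections split the parameters into groups that are orthogonal for every loss in the family and every law with $T(P)=y$. This happens, for example, when two unrelated problems are placed side by side. We study the other case.

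If $\mathcal A(y)$ is simple, Wedderburn's theorem gives an isometry of $(\mathbb R^d,g)$ with some $\mathbb K^{m\times n}$ under which $\mathcal A(y)$ consists of all left multiplications. Then $H(y)\subset\mathcal H_m$. We say that the family has *type* $(\mathbb K,m,n)$ if this holds at every point of $O$, and we call $m$ its *rank*. Rank one means that all multipliers are scalar.

We treat $n=1$ and $n\ge2$ separately. The first case is essentially classical in geometry (compare [2, Theorem 3]), and we include its short proof.

**Theorem 2 ($n=1$)** *Let $d\ge2$, and suppose that a family has type $(\mathbb K,m,1)$. Near $o$ there are coordinates $\mu$, and there are functions $\rho:\mathcal X\to\mathbb R$ and $\xi:\mathcal X\to\mathbb R^d$, such that*
$$\mu(T(P))=E_P[\xi(X)]\big/E_P[\rho(X)]$$
*whenever $T(P)$ is near $o$. Every compatible loss is locally of the form*
$$c(x)-\rho(x)\phi(\mu)-\langle\nabla\phi(\mu),\ \xi(x)-\rho(x)\mu\rangle .$$

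Where $\rho>0$, this is the weighted Bregman loss $\rho\,D_\phi(\xi/\rho,\mu)$, up to a function of $x$.

*Proof:* The algebra acts irreducibly, so every self-adjoint operator commuting with it is scalar. Thus $\nabla^2F(x,\cdot)=\rho\,g$ for a function $\rho(x,y)$. Symmetry of third derivatives gives $d\rho(v)\,g(w,\cdot)=d\rho(w)\,g(v,\cdot)$. As $d\ge2$, we get $d\rho=0$. Hence
$$F=c(x)+\rho(x)F_{P_0}(z)-\langle\xi(x),z\rangle,$$
and $\mu=\nabla F_{P_0}$ gives the formula for $T$. Here $E_P[\rho]>0$ because the Hessian is positive definite.

For compatible $G$, write $h\,dz=dp$. Then $dG=\langle\rho\mu-\xi,dp\rangle$. The form $dG_{P_0}=\langle\mu,dp\rangle$ is closed, so $p=\nabla\phi(\mu)$ for some $\phi$. Integration gives the stated form. ■

For $n\ge2$ we need a condition on a single space of matrices.

**Definition 3 (General Position)** *A subspace $H\subset\mathcal H_m$ is in general position if the following hold.*

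*(G1) Whenever real trilinear forms $X_1,X_2,X_3$ on $\mathbb K^m$ satisfy*
$$X_1(Ae_1,e_2,e_3)+X_2(e_1,Ae_2,e_3)+X_3(e_1,e_2,Ae_3)\equiv0\tag{2}$$
*for all $A\in H$, they satisfy it for all $A\in\mathcal H_m$.*

*(G2) If $\mathbb K=\mathbb R$, no nonzero homogeneous cubic map $W:\mathbb R^m\to\mathbb R^m$ satisfies $\langle Ae,W(e)\rangle\equiv0$ for all $A\in H$.*

**Lemma 2** *Let $m\ge3$, and let $r$ be at least $6$, $9$ or $15$ according as $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$. The tuples $(A_2,\dots,A_r)$ for which $\operatorname{span}(I,A_2,\dots,A_r)$ is in general position form the complement of a proper algebraic set. In particular, $\mathcal H_m$ is in general position.*

*Proof:* Each condition says that a linear system, with coefficients affine in the $A_i$, has the smallest possible kernel. So it suffices to give one example for each. Let $\Lambda$ be real diagonal with distinct entries $\lambda_i$.

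For (G1), begin with $I,\Lambda,\Lambda^2$. Evaluate (2) on vectors from the coordinate lines $i,j,k$. For diagonal $A$ the result involves at most three entries of $A$. By interpolation, (2) holds for all diagonal $A$.

It follows that $X_1$ vanishes on these lines unless $i\in\{j,k\}$, and similarly for $X_2$ and $X_3$. For arbitrary $A$, the left side of (2) on these lines therefore involves only the principal submatrix on $\{i,j,k\}$. Now adjoin $3\dim_{\mathbb R}\mathbb K$ generic matrices. The resulting space projects onto every principal $3\times3$ block, which proves (G1).

For (G2), take $I,\Lambda,\Lambda^2,\Lambda^3$. Then $\sum_i\lambda_i^pe_iW_i(e)=0$ for $0\le p\le3$, where the $e_i$ now denote coordinates. A quartic monomial occurs in at most four of the polynomials $e_iW_i$. The Vandermonde determinant gives $W=0$. ■

**Theorem 3 ($n\ge2$)** *Let $F$ be regular, and let a family have type $(\mathbb K,m,n)$ with $m\ge3$ and $n\ge2$. Suppose that $H(o)$ is in general position. Then there are $N$ and $\pi$ as in Definition 1, and a diffeomorphism $y\mapsto L(y)$ from a neighborhood of $o$ onto an open set of admissible subspaces, such that on this neighborhood:*

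1. *every loss in the family equals $c(x)+F_a(x,L(y))$ for some function $c$ and some $a\in\mathcal H_m$;*
2. *all the losses $F_a(x,L(y))$, $a\in\mathcal H_m$, are compatible;*
3. *$L(T(P))$ is a semidefinite regression of $X$ under $P$.*

Thus six real losses in general position force the existence of $m(m+1)/2$ independent ones. The proof needs two more lemmas.

Let $M=\mathbb K^{m\times n}$, and regard the identity map $\theta$ of $M$ as a matrix-valued 1-form. Wedge products use matrix multiplication, so that $(\theta\wedge\omega)(s,t)=s\,\omega(t)-t\,\omega(s)$. Call $s\in M$ a *column* if it is supported in one column. We then identify it with a vector in $\mathbb K^m$.

**Lemma 3**

*(a) Let $\Xi$ be a matrix-valued $k$-form on $M$. If $\Xi\wedge\theta=0$ and $k<n$, or if $\theta\wedge\Xi=0$ and $k<m$, then $\Xi=0$.*

*(b) Let $r\ge2$. Let $w$ be a real-linear map onto $\mathbb K^r$, and let $\psi$ be a polynomial map on the same domain with $\psi\in w\mathbb K$ everywhere. Then $\psi=w\mu$ for a $\mathbb K$-valued polynomial $\mu$.*

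*(c) Let $m\ge3$, and let $\Xi$ be a $\mathbb K^{m\times r}$-valued 2-form on $M$. Suppose that $v^*\Xi(s,t)=0$ whenever $s,t$ are columns and $v^*s=v^*t=0$. Then $\Xi=\theta\wedge\omega$ for a unique 1-form $\omega$.*

*Proof:* (a) Evaluate $\Xi\wedge\theta$ on $k$ columns and on a further column in an unused position. Read off the result in that position. For $\theta\wedge\Xi$, use rows.

(b) We have $\mu=\bar w_1\psi_1/|w_1|^2=\bar w_2\psi_2/|w_2|^2$. The two denominators are coprime real polynomials.

(c) Fix the positions of $s$ and $t$, and one column of $\Xi$. We obtain a real-bilinear map $\tau(s,t)\in s\mathbb K+t\mathbb K$. Applying (b) in $\mathbb K^m/t\mathbb K$ gives $\tau\equiv s\lambda(t)$ modulo $t\mathbb K$. Likewise $\tau\equiv t\mu(s)$ modulo $s\mathbb K$.

Given $t,t'$, we can choose $s$ outside their span, since $m\ge3$. This shows that $\lambda$ is real-linear, and the same holds for $\mu$. Thus $\tau=s\lambda(t)+t\mu(s)$, first for independent $s,t$ and then by continuity. Summing over positions and antisymmetrizing gives $\omega$. Uniqueness follows from (a). ■

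**Lemma 4** *Let $m\ge2$. Suppose that smooth functions $\sigma\in\mathcal H_m$ and $\alpha\in M$ of the variable $\beta\in M$ satisfy $d\sigma=d\beta\,\alpha^*+\alpha\,d\beta^*$ on a connected open set. Then $\sigma=[I,\beta]N[I,\beta]^*$ for a unique constant $N\in\mathcal H_{m+n}$.*

*Proof:* Symmetry of second derivatives gives
$$s(\partial_t\alpha)^*+(\partial_t\alpha)s^*=t(\partial_s\alpha)^*+(\partial_s\alpha)t^* .$$
Suppose that $v^*t=0$, and multiply by $v^*$ on the left and $v$ on the right. As $s$ is arbitrary, $v^*\partial_t\alpha=0$. Lemma 3(b), applied column by column, yields $\partial_t\alpha=tS$ for an $n\times n$ matrix function $S$.

The displayed identity becomes $t(S-S^*)s^*=s(S-S^*)t^*$. Taking $s,t$ in different rows gives $S=S^*$. From $d\alpha=d\beta\,S$ we get $d\beta\wedge dS=0$, so $S$ is constant by Lemma 3(a). Therefore $\alpha=\beta S+R$ and $\sigma=C+\beta R^*+R\beta^*+\beta S\beta^*$, with $C$ and $R$ constant. ■

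*Proof:* (of Theorem 3) There are five steps. The first three enlarge the family to a full matrix family. The fourth maps the predictions into a Grassmannian, by the moving-frame method used for almost Grassmannian structures [5, Section 4.1.3]. The fifth identifies the losses. We shrink the neighborhood of $o$ when needed. By Lemma 2, general position persists near $o$.

The algebras $\mathcal A(y)$ have constant dimension and are spanned by smooth sections. In $g$-orthonormal frames they lie in one orbit of the orthogonal group. So the isometries with $M$ can be chosen smoothly. They form an $M$-valued coframe $\theta$, which we use to identify tangent vectors with elements of $M$. Let $\Theta:M\to\mathbb R^d$ be its inverse, and put $\Gamma=\Theta^{-1}d\Theta$.

Let $A$ be a smooth $\mathcal H_m$-valued function. Left multiplication by $A$ is a $g$-self-adjoint element of $\mathcal A(y)$, so it satisfies the self-adjointness condition of Lemma 1. Furthermore,
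$$d\big(\Theta(A\theta)\big)=\Theta\big(dA\wedge\theta+\tau(A)\big),\tag{3}$$
where
$$\tau(A)(s,t)=A\,d\theta(s,t)+\Gamma_s(At)-\Gamma_t(As).$$
Hence $A$ is a multiplier exactly when
$$dA\wedge\theta+\tau(A)=0.\tag{4}$$

**Step 1:** We turn (4) into a linear connection on all of $\mathcal H_m$. For each column position $i$, choose a position $j\ne i$. For $s$ in position $i$ and $e\in\mathbb K^m$, let $\Phi_s(A)e$ be the $j$th column of $\tau(A)(s,t)$, where $t$ is $e$ placed in position $j$. Extend linearly in $s$.

If $A\in H(y)$, then $A$ is the value at $y$ of a solution of (4). The $j$th column of (4) gives $\Phi_s(A)=-\partial_sA$. For such $A$, therefore, $\Phi_s(A)$ is $\mathbb K$-linear and self-adjoint, and
$$\tau(A)=\Phi(A)\wedge\theta .\tag{5}$$

Each of these three assertions is a collection of identities of the form (2). To see this, pair with a third vector and fix the column positions. Every term then has $A$ acting on one of the three arguments, because $A$ is self-adjoint and commutes with right multiplication by scalars. By (G1), the three assertions hold for every $A\in\mathcal H_m$.

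Put $\nabla A=dA+\Phi(A)$. By (5) and Lemma 3(a), equation (4) is equivalent to $\nabla A=0$.

**Step 2:** We find the form of $\Phi$. By construction, there are trilinear forms $X,X'$, independent of $A$, with
$$\langle\Phi_s(A)e,e\rangle=X(As,e,e)+X'(s,Ae,e).$$
Replace $e$ by $eq$ and average over the unit scalars $q\in\mathbb K$. The left side does not change. The first term becomes a Hermitian form in $e$. The second becomes $2\langle Ae,\eta_se\rangle$ with $\eta_s$ a $\mathbb K$-linear map. Thus
$$\Phi(A)=A\eta+\eta^*A+\kappa(A\theta),\tag{6}$$
where $\eta$ is a smooth $\mathbb K^{m\times m}$-valued 1-form and $\kappa$ is a smooth field of real-linear maps $M\to\mathcal H_m$.

Insert (6) into (5), take $A=vv^*$, and evaluate on $s,t$ with $v^*s=v^*t=0$. All terms containing $As$ or $At$ vanish. What remains is $v^*(d\theta-\eta\wedge\theta)(s,t)=0$. Lemma 3(c) gives a smooth $\mathbb K^{n\times n}$-valued 1-form $\omega$ with
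$$d\theta=\eta\wedge\theta+\theta\wedge\omega .\tag{7}$$

**Step 3:** We show that $\nabla$ is flat. Its curvature $\mathcal R(A)$ at a point equals $d(\nabla A)$, for any extension of $A$ with $\nabla A=0$ at that point. There $d(A\theta)=-\Gamma\wedge(A\theta)$, by (4). Differentiating (6), and writing $\Omega=d\eta-\eta\wedge\eta$, we obtain
$$\mathcal R(A)(s,t)=A\,\Omega(s,t)+\Omega(s,t)^*A+\Psi_s(At)-\Psi_t(As).\tag{8}$$
Here the maps $\Psi_s:M\to\mathcal H_m$ are real-linear, depend linearly on $s$, and do not depend on $A$.

The right side of (3) is $\Theta(\nabla A\wedge\theta)$, and the left side is closed. Hence
$$\mathcal R(A)\wedge\theta=0.\tag{9}$$
If $n\ge3$, Lemma 3(a) gives $\mathcal R=0$.

Let $n=2$. By (9), $\mathcal R(A)$ vanishes on two columns in the same position. Place $e_1$ in the first position and $e_2$ in the second, and set
$$f(e_1,e_2,e_3,e_4)=\langle\mathcal R(A)(e_1,e_2)e_3,e_4\rangle .$$
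Equation (9) makes $f$ symmetric in $(e_1,e_3)$ and in $(e_2,e_3)$. It is symmetric in $(e_3,e_4)$ because $\mathcal R(A)$ is Hermitian. So $f$ is totally symmetric.

If $\mathbb K\ne\mathbb R$, moving an imaginary unit from $e_3$ to $e_4$ changes the sign of $f$. By symmetry, this holds for any two arguments. Moving the unit around three arguments gives $f=-f$.

If $\mathbb K=\mathbb R$, then (8) shows that $f(e,e,e,e)=\langle Ae,W(e)\rangle$, for a cubic map $W$ independent of $A$. Every $A\in H(y)$ is the value of a parallel section, so $f=0$ for such $A$. By (G2), $W=0$. Thus $\mathcal R=0$ in all cases.

**Step 4:** We construct the map into the Grassmannian. We first claim that
$$\Omega=\theta\wedge\Pi+\gamma I,\tag{10}$$
where $\Pi$ is a 1-form and $\gamma$ is a 2-form whose values are imaginary and central in $\mathbb K$. In particular, $\gamma=0$ unless $\mathbb K=\mathbb C$.

Fix a column $s\ne0$, and let $t$ range over the columns in a fixed position. In (8), take $A=vv^*$ with $v^*s=0$, and evaluate the resulting Hermitian form at $w\in\mathbb K^m$. Since $\mathcal R=0$,
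$$\operatorname{Re}\big(w^*vv^*\Omega(s,t)w\big)=\operatorname{Re}\big(\psi(w)^*vv^*t\big).\tag{11}$$
The map $\psi$ is quadratic and independent of $v$ and $t$. It satisfies $\psi(wq)=\psi(w)$ for $|q|=1$.

If also $v^*w=0$, then (11) gives $v^*\psi(w)=0$. Hence $\psi(w)\in s\mathbb K+w\mathbb K$. By Lemma 3(b), $\psi(w)\equiv w\mu(w)$ modulo $s\mathbb K$, with $\mu$ real-linear. The invariance of $\psi$ gives $\mu(wq)=\bar q\mu(w)$, so $\mu(w)=w^*p$ for some $p\in\mathbb K^m$.

Now (11) says that $vv^*(\Omega(s,t)-tp^*)$ is skew-Hermitian. Therefore $(\Omega(s,t)-tp^*)^*v=v\lambda$ for every $v\perp s$, with $\lambda$ imaginary. By Lemma 3(b), $\lambda$ is independent of $v$. By $\mathbb K$-linearity it is central. It depends linearly on $t$.

Put $\gamma(s,t)=\bar\lambda$. Then $v^*\Omega(s,t)=\gamma(s,t)v^*$ whenever $v\perp s,t$. This identity characterizes $\gamma$ and shows that it is antisymmetric, hence bilinear. Applying Lemma 3(c) to $\Omega-\gamma I$ proves (10).

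Consider the block matrix of 1-forms and its curvature,
$$\mathcal C=\begin{pmatrix}\eta&\theta\\ \Pi&\omega\end{pmatrix},\qquad \mathcal K=d\mathcal C-\mathcal C\wedge\mathcal C .$$
By (7) and (10), $\mathcal K_{12}=0$ and $\mathcal K_{11}=\gamma I$. The $(1,2)$ block of the Bianchi identity $d\mathcal K=\mathcal C\wedge\mathcal K-\mathcal K\wedge\mathcal C$ reads $\theta\wedge(\mathcal K_{22}-\gamma I)=0$. Since $m\ge3$, we get $\mathcal K_{22}=\gamma I$.

If $\mathbb K=\mathbb C$, then $(m+n)\gamma=d\operatorname{tr}\mathcal C$. Subtracting the scalar form $i\operatorname{Im}(\operatorname{tr}\mathcal C)/(m+n)$ from $\mathcal C$ removes $\gamma$ and preserves (6) and (7). So we may assume $\gamma=0$. The $(1,1)$ block of the Bianchi identity is then $\theta\wedge\mathcal K_{21}=0$. We conclude that $\mathcal K=0$.

By the Frobenius theorem, there is a matrix function $\Sigma$ with $d\Sigma=\mathcal C\Sigma$ and $\Sigma(o)=I$. Write its first $m$ rows as $\zeta=U[I,\beta]$ and its last $n$ rows as $[\zeta_1,\zeta_2]$. Then
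$$dU=\eta U+\theta\zeta_1,\qquad U\,d\beta=\theta(\zeta_2-\zeta_1\beta).\tag{12}$$
Both $U$ and $\zeta_2-\zeta_1\beta$ are invertible near $o$, so $\beta$ is a coordinate system. Let $L(y)$ be the range of $\zeta(y)^*$.

**Step 5:** For $a\in\mathcal H_m$, Step 3 provides a parallel section $A_a$ with $A_a(o)=a$. Let $G_a$ be the compatible loss with this multiplier and with $G_a(\cdot,o)=0$. Every loss in the family is some $G_a$ plus a function of $x$.

For $x\in\mathcal X$ and $b\in\mathcal H_m$, define $\mathcal H_m$-valued functions $\sigma_x$ and $\sigma_b$ by
$$\langle\sigma_x,A_a\rangle=G_a(x,\cdot),\qquad\langle\sigma_b,A_a\rangle=\langle b,a\rangle\qquad\text{for all }a .$$
The differential of each right side is a linear function of $A_a\theta$. Using $dA_a=-\Phi(A_a)$ and (6), we see that each of these functions satisfies
$$d\sigma=\eta\sigma+\sigma\eta^*+\theta\alpha^*+\alpha\theta^*$$
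for some smooth $\alpha$. By (12), the function $U^{-1}\sigma(U^*)^{-1}$ satisfies the hypothesis of Lemma 4. Consequently
$$\sigma_x=\zeta N(x)\zeta^*,\qquad\sigma_b=\zeta Q(b)\zeta^*,$$
where $N(x)$ and $Q(b)$ are independent of $y$, and $Q$ is linear in $b$.

Let $\pi$ be the adjoint of $Q$. Then
$$\pi(\zeta^*A_a\zeta)=a,\qquad G_a(x,\cdot)=\langle N(x),\zeta^*A_a\zeta\rangle .$$
As $a$ varies, $\zeta^*A_a\zeta$ runs through $\mathcal H(L(y))$. Thus $L(y)$ is admissible and $G_a(x,y)=F_a(x,L(y))$. This proves assertions 1 and 2.

The loss $F$ has multiplier $I$, so its matrix $Z_a=\zeta^*\zeta$ is positive semidefinite of rank $m$. Assertion 3 now follows from Remark 1. ■

The following two consequences need no general position hypothesis.

**Corollary 1 (Number of Losses)** *Let $d\ge2$, and let a family have type $(\mathbb K,m,n)$. Either $T$ is locally a weighted expectation on $O$, as in Theorem 2, or the family has dimension at most $d(d+2)/8$ modulo functions of $x$. If $n\ge2$, $d\ge5$ and this bound is attained, then $T$ is locally a real semidefinite regression with $n=2$.*

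*Proof:* The case $n=1$ is Theorem 2. If $n\ge2$, equation (4) and Lemma 3(a) express $dA$ linearly in terms of $A$. So a multiplier is determined by its value at one point, and the dimension is at most $\dim\mathcal H_m$.

Since $d=mn\dim_{\mathbb R}\mathbb K$, we have $\dim\mathcal H_m\le d(d+2)/8$, with equality only for $\mathbb K=\mathbb R$ and $n=2$. If the bound is attained and $d\ge5$, then $m\ge3$ and $H(y)=\mathcal H_m$ at every point. Theorem 3 applies. ■

Linear regression on two regressors attains the bound.

Linear regression also minimizes the matrix of second moments of the residuals in the Loewner order $\preceq$. In doing so it uses only $n$ parameters for each linear combination of the $m$ responses. These two properties characterize it.

**Corollary 2 (Loewner Optimality)** *Let $m\ge3$, let $\mathcal Y\subset\mathbb R^{mn}$ be simply connected, and let $\mathbf F$ be a loss with values in the real symmetric $m\times m$ matrices. Suppose that $\operatorname{tr}\mathbf F$ is regular with predictor $T$, and that for every $P$:*

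1. *$\mathbf F_P(T(P))\preceq\mathbf F_P(y)$ for all $y$;*
2. *for each $v\in\mathbb R^m$, the Hessian of $v^T\mathbf F_Pv$ at $T(P)$ has rank at most $n$.*

*Then there is a diffeomorphism $\beta$ of $\mathcal Y$ onto an open subset of $\mathbb R^{m\times n}$, and there are matrix functions $C,R,S$ of $x$, such that*
$$\mathbf F=C-\beta R^T-R\beta^T+\beta S\beta^T,\qquad\beta(T(P))=E_P[R]\,E_P[S]^{-1}.$$

*Proof:* Each loss $\langle A,\mathbf F\rangle$ is compatible. Call its multiplier $h_A$. For an orthonormal basis $(v_i)$, the self-adjoint operators $h_{v_iv_i^T}$ sum to the identity, and their ranks sum to at most $mn$. By Cochran's theorem they are mutually orthogonal projections. Hence $h_{A^2}=h_A^2$.

A unital linear map on symmetric matrices that preserves squares extends to an algebra homomorphism on all $m\times m$ matrices when $m\ge3$ [10]. So locally there is a smooth coframe with $\theta\circ h_A=A\theta$. It is unique up to right multiplication by an invertible matrix function.

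Every constant $A$ now solves (4). Taking $A=vv^T$ and using Lemma 3(c), we get $d\theta=\theta\wedge\omega$. Differentiation and Lemma 3(a) give $d\omega=\omega\wedge\omega$. If $U$ is an invertible solution of $dU=\omega U$, then $\theta U$ is closed.

By Lemma 3(a), closed coframes of this kind are unique up to a constant factor. As $\mathcal Y$ is simply connected, they patch to a global coframe $d\beta$. Since $d\langle A,\mathbf F\rangle$ is a linear function of $A\,d\beta$, Lemma 4 gives the formula for $\mathbf F$. The formula for $T$ follows.

Finally, suppose that $\beta(y)=\beta(y')$, and choose $P$ with $T(P)=y$. Then $y'$ is also a critical point of $\operatorname{tr}\mathbf F_P$, so $y'=y$. ■

# 5 Exceptional predictors

We now show that neither $m\ge3$ nor general position can be dropped from Theorem 3. The underlying decompositions are due to Wolf [16], and their complex secant geometry is studied in [11]. The point here is that the Hermitian real forms give prediction problems with nondegenerate minima.

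Let $\mathfrak g$ be one of the real simple Lie algebras in Table 2, with Killing form $B$ and Cartan decomposition $\mathfrak k\oplus\mathfrak p$. We use the following standard facts [9, 16].

- The center of $\mathfrak k$ contains an element $z_0$ with $(\operatorname{ad}z_0)^2=-1$ on $\mathfrak p$.
- For a compact Cartan subalgebra and an ordering adapted to $z_0$, the highest root determines a subalgebra $\mathfrak s\cong\mathfrak{sl}(2,\mathbb R)$.
- If $\mathfrak m$ is the centralizer of $\mathfrak s$, then $\mathfrak g=(\mathfrak s\oplus\mathfrak m)\oplus\mathfrak q$ is an orthogonal symmetric decomposition, and $[\mathfrak q,\mathfrak q]=\mathfrak s\oplus\mathfrak m$.
- The algebra $\mathfrak m$ is semisimple, and $\mathfrak q=\mathbb R^2\otimes V$, where $V$ is an absolutely irreducible symplectic $\mathfrak m$-module.

Table 2: Data for the exceptional predictors.

| $\mathfrak g$ | $\mathfrak m\otimes\mathbb C$ | $\dim V$ | $d=\dim\mathfrak q$ |
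|---|---|---|---|
| $\mathfrak{so}(2,k)$, $k\ge5$ | $\mathfrak{sl}_2\oplus\mathfrak{so}_{k-2}$ | $2(k-2)$ | $4(k-2)$ |
| $\mathfrak e_{6(-14)}$ | $\mathfrak{sl}_6$ | 20 | 40 |
| $\mathfrak e_{7(-25)}$ | $\mathfrak{so}_{12}$ | 32 | 64 |

**Theorem 4 (Exceptions)** *Each row of Table 2 gives two regular losses. The first has a family of type $(\mathbb R,2,\dim V)$ with $H(y)=\mathcal H_2$. The second has a family of type $(\mathbb R,\dim V,2)$. For both families, the conclusion of Theorem 3 fails on every open set.*

*Proof:* **Step 1:** We construct the losses. Write $z_0=z'+z''$ with $z'\in\mathfrak s$ and $z''\in\mathfrak m$. The eigenvalues of $z'$ on $\mathbb R^2$ are $\pm i/2$, and those of $\operatorname{ad}z_0$ are $0,\pm i$. So the eigenvalues of $z''$ on $V$ are $\pm i/2$. Thus $J'=2\operatorname{ad}z'$ and $J''=2\operatorname{ad}z''$ are commuting complex structures on $\mathfrak q$. Their product is the Cartan involution $\vartheta$.

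Let $(\mathfrak a,a_0,b_0)$ be either $(\mathfrak s,z',z'')$ or $(\mathfrak m,z'',z')$, and let $\pi$ be the orthogonal projection onto $\mathfrak a$. For small $y\in\mathfrak q$, put $\mathfrak a_y=e^{\operatorname{ad}y}\mathfrak a$ and $\mathfrak q_y=e^{\operatorname{ad}y}\mathfrak q$. For $a\in\mathfrak a$, let $Z_a(y)$ be the element of $\mathfrak a_y$ with projection $a$. Define
$$F_a(x,y)=B(x,Z_a(y)),\qquad x\in\mathfrak g .$$

View $y$ as a point of the symmetric space, whose tangent space there is $\mathfrak q_y$. For $v\in\mathfrak q_y$, the derivative $dZ_a(v)$ is the unique element of $\ker\pi$ congruent to $[v,Z_a]$ modulo $\mathfrak a_y$. Hence $Z_{a_0}$ is an immersion, and
$$dF_a=dF_{a_0}\circ(\operatorname{ad}Z_{a_0})^{-1}\operatorname{ad}Z_a\quad\text{on }\mathfrak q_y.\tag{13}$$
Also,
$$F_{a_0}(-b_0,y)=-\tfrac12B(b_0,[y,[y,a_0]])+O(|y|^3)=-\tfrac18B(y,\vartheta y)+O(|y|^3),$$
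and this quadratic form is positive definite.

Let $\mathcal X$ be a small convex open neighborhood of $-b_0$. On a small ball about $0$, each $F_{a_0}(x,\cdot)$ has positive definite Hessian and exactly one critical point. These critical points form a connected open set $\mathcal Y$. The loss is linear in $x$ and $Z_{a_0}$ is an immersion, so $F_{a_0}$ is regular on $\mathcal Y$. By (13), the $F_a$ form a family.

**Step 2:** We find the types. If $\mathfrak a=\mathfrak s$, then $Z_{a_0}$ acts on $\mathbb R^2$ as a multiple of a complex structure. The multipliers in (13) are then exactly the symmetric operators for a Euclidean structure on $\mathbb R^2$.

If $\mathfrak a=\mathfrak m$, the multipliers lie in $\operatorname{End}(V)$, and at $y=0$ they form the space $J''\mathfrak m$. Each $p\in\mathfrak m\cap\mathfrak p$ anticommutes with $J''$, so $J''p=[z'',p]$. The multipliers therefore include $\mathfrak m\cap\mathfrak p$.

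This space generates the noncompact ideals of $\mathfrak m$. Their sum contains $z''$, because $z''$ commutes with the compact ideals. So $\mathcal A(0)$ contains $J''$, and hence all of $\mathfrak m$. By Burnside's theorem, $\mathcal A(0)=\operatorname{End}(V)$. After shrinking $\mathcal X$, the same holds throughout $\mathcal Y$.

**Step 3:** Suppose that the conclusion of Theorem 3 holds near some point. By (1) and a dimension count, the algebras $\mathcal A(y)$ become the algebras of left multiplications in a chart of a real Grassmannian. The field $\mathcal A$ is invariant under the local action of $\mathfrak g$, so we may take the point to be $0$.

For $m,n\ge2$, every local vector field that preserves this structure on the Grassmannian comes from $\mathfrak{sl}(m+n,\mathbb R)$ [5, Sections 1.5.2 and 4.1.3]. Thus $\mathfrak g$ acts linearly on $\mathbb R^{m+n}$. The isotropy algebra $\mathfrak s\oplus\mathfrak m$ is semisimple and acts on the tangent space as $\mathbb R^2\otimes V$. It therefore acts on $\mathbb R^{m+n}$ as $\mathbb R^2\oplus V$.

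Let $\epsilon$ and $\varpi$ be the invariant symplectic forms on $\mathbb R^2$ and $V$. By Schur's lemma, $e\otimes w\in\mathfrak q$ acts as $c_1\epsilon(e,\cdot)w+c_2\varpi(w,\cdot)e$, with constants $c_1,c_2$. The bracket of $e\otimes w$ and $e'\otimes w'$ then acts on $V$ as
$$c_1c_2\,\epsilon(e,e')\big(\varpi(w',\cdot)w+\varpi(w,\cdot)w'\big).$$
These operators span either $0$ or $\mathfrak{sp}(V)$. They must span the image of $\mathfrak m$. That image is nonzero, and by Table 2 it has smaller dimension than $\mathfrak{sp}(V)$. This is a contradiction. ■

# 6 Conclusion

Optimality for a few losses can determine the form of a predictor. For regular families of constant simple type, of rank at least three and in general position, there are locally only two possibilities. One is the weighted conditional expectation with its Bregman losses. The other is semidefinite regression with its matrix cone of losses.

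The classification concerns smooth losses, and only Corollary 2 is global. It does not cover families whose algebra is not simple. For $n\ge2$, it also leaves open rank two and families in special position. Theorem 4 shows that both of these cases contain further examples, so a complete list must include predictors built from $\mathfrak{so}(2,k)$, $\mathfrak e_6$ and $\mathfrak e_7$. We do not know whether there are others.
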